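# Sharp growth conditions and minimax rates for the Markov-switching dynamic matrix factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the theory of Yuan, Xu, Kong and Guo (2025) for the Markov-switching dynamic matrix factor (Ms-DMF) model can be improved. From $n$ observations of size $p\times q$, they recover every regime when $n^{16/\alpha}/(pq)\to0$ and $n^{2/\alpha+2/\beta}/(pq)\to0$, where $\alpha$ and $\beta$ are moment exponents. We work under their assumptions, reading their subsample rank condition uniformly. For two regimes, at least two row factors and $\beta\ge8/3$, the two conditions become necessary and sufficient once 16 is replaced by 4. Their assumption of weak dependence between factors and errors removes the first condition, and full independence gives a third threshold. One polynomial-time estimator attains the minimax order of the number of misdated periods in all three cases. Under weak dependence we also show that their rate $1/(nq)+1/(p^2q^2)+1/(n^2p)$ for the row loadings is attainable with no growth condition, and that no estimator can improve any of its three terms.

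*Keywords:* Matrix time series, Markov-switching model, Exact recovery, Minimax lower bound

## 1 Introduction

Matrix factor models (Wang, Liu and Chen, 2019) describe a series of $p\times q$ tables through a few row and column factors. When the loadings switch with a hidden Markov chain, one must learn both the regime of each date and the loadings of each regime. Liu and Chen (2016), Urga and Wang (2024) and Barigozzi and Massacci (2025) study this problem for vector data. Yuan, Xu, Kong and Guo (2025), henceforth YXKG, introduced the matrix version with switching factor dynamics.

Two of their results appear to leave room for improvement. Write $N=pq$. Their Theorem 2, which builds on Urga and Wang (2024), recovers all $n$ regimes provided that
$$n^{16/\alpha}/N\to0\qquad\text{and}\qquad n^{2/\alpha+2/\beta}/N\to0. \tag{1}$$
Here the factors and errors have $\alpha>16$ moments, and the errors projected on the loadings have $\beta\ge2$ moments. YXKG remark that (1) is not necessary. Their Theorem 3 gives, under (1), the squared-error rates
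$$w_1=\frac1{nq}+\frac1{N^2}+\frac1{n^2p},\qquad w_2=\frac1{np}+\frac1{N^2}+\frac1{n^2q} \tag{2}$$
for the row and column loadings. These match Xu, Yuan and Guo (2025). As YXKG point out, Yu et al. (2022) obtain $1/(n^2p^2)$ in place of $1/(n^2p)$ in a model without switching.

This paper makes two contributions. Our upper bounds allow any fixed numbers of regimes and factors. Our lower bounds are for two regimes and at least two row factors, as in the simulations and the application of YXKG.

First, we find the exact growth conditions. Under the assumptions of YXKG, as restated in Section 4.1, and for $\beta\ge 8/3$, they are as follows.

| Assumptions | All regimes can be recovered if and only if |
|---|---|
| A–D (those of their Theorem 2) | $n^{4/\alpha}/N\to0$ and $n^{2/\alpha+2/\beta}/N\to0$ |
| A–E (those of their Theorem 3) | $n^{2/\alpha+2/\beta}/N\to0$ |
| A–D, errors independent of factors and regimes | $n=o(N^{\beta/2})$ if $\beta\le\alpha$; $n=o(N^{1+\alpha/2-\alpha/\beta})$ if $\beta>\alpha$ |

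For $\alpha=\beta=20$, condition (1) requires $n=o(N^{1.25})$. The true limit is $N^5$ in the first two rows and $N^{10}$ in the third. We also find the order of the number of errors beyond each limit.

Second, under A–E and for $\beta\ge8/3$, we show that $w_1$ is the minimax rate, whatever the relative sizes of $n$, $p$ and $q$. In particular, the term $1/(n^2p)$ cannot be replaced by $1/(n^2p^2)$.

Sharp recovery thresholds are known for Gaussian hidden Markov location models (Kaddouri and Ndaoud, 2026). For heavy-tailed location mixtures in fixed dimension, Jana, Fan and Kulkarni (2024) show that the error rate is essentially the noise tail at half the separation. The analogue here would be $N^{-\beta/2}$, which is correct only in the first case of the last row. In the other cases, large shocks to a factor whose loadings barely switch cause more errors. For the loadings, the term $1/(nq)$ is familiar from the white-noise theory (Han et al., 2024). The term $1/N^2$ reflects the fact that approximate factor models are identified only in the limit (Chamberlain and Rothschild, 1983). We know of no earlier lower bound of order $1/(n^2p)$.

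Section 2 gives the model and Section 3 the estimators. Section 4 states the assumptions and results, Section 5 constructs the examples behind the lower bounds, and Section 6 concludes. All proofs are in the Supplementary Material.

Throughout, $p,q\to\infty$ as $n\to\infty$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P_A$ for the projection on the column space of $A$. The symbol $\lesssim$ hides a constant that does not depend on $n$, and "w.p.a.1" means with probability approaching one.

## 2 Markov-switching Dynamic Matrix Factor Model

For $t\in[n]$ we observe
$$Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\epsilon_t. \tag{3}$$
The hidden chain $s_t$ takes values in $[M]$, $F_t$ is $k_1\times k_2$, and $r=k_1k_2$. The numbers $M,k_1,k_2$ are fixed and known. The innovations $\epsilon_t$ are i.i.d., centred and independent of the chain, with $\operatorname{Cov}(\operatorname{vec}\epsilon_t)=\sigma_\epsilon^2I_r$. A *model* is a sequence of such specifications, one for each $n$.

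**Remark 1.** YXKG introduce (3) with white errors that are independent of everything else. Their theorems are then stated under moment conditions that allow dependence. The answers differ between these readings, so we treat three nested classes of models.

### 2.1 The Vector Representation

Put $\Lambda_k=C_k\otimes R_k$, $f_t=\operatorname{vec}F_t$, $P_k=P_{\Lambda_k}$, $Q_k=I-P_k$ and $I_{tk}=1(s_t=k)$. We normalize the data as
$$y_t=N^{-1/2}\operatorname{vec}Y_t=x_t+\xi_t,\qquad x_t=N^{-1/2}\Lambda_{s_t}f_t,\qquad \xi_t=N^{-1/2}\operatorname{vec}E_t.$$

### 2.2 The Loss Functions

Regimes are identified only up to their labels, and loadings only up to their column spaces. We therefore use
$$\mathcal L(\hat s)=\min_{\pi}\sum_{t=1}^n1\{\pi(\hat s_t)\ne s_t\},\qquad d(A,B)=\|P_A-P_B\|_F,$$
where $\pi$ ranges over the permutations of $[M]$. The loss in Theorem 3 of YXKG, minimized over its transformation matrix, equals $d^2/2$.

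## 3 Estimation

### 3.1 A projection algorithm

**Algorithm 1.**

1. Let $\tilde y_1,\dots,\tilde y_n$ be the columns of a best rank-$Mr$ approximation to $(y_1,\dots,y_n)$. Among all $M$-tuples of subspaces, each spanned by at most $r$ of the $\tilde y_t$, choose one whose projections $\tilde P_k$ minimize $\sum_t\min_k\|\tilde y_t-\tilde P_k\tilde y_t\|^2$. Set $\tilde s_t=\arg\min_k\|y_t-\tilde P_ky_t\|$.
2. Let $\hat P_k$ project on the $r$ leading eigenvectors of $\hat S_k=n^{-1}\sum_{\tilde s_t=k}y_ty_t^\top$. Set $\hat s_t=\arg\min_k\|y_t-\hat P_ky_t\|$.
3. For each $k$, reshape these eigenvectors into $p\times q$ matrices $X_1,\dots,X_r$. Let $\hat U$ hold the $k_1$ leading eigenvectors of $\sum_aX_aX_a^\top$, and let $\hat V$ hold the $k_2$ leading eigenvectors of $\sum_aX_a^\top X_a$. Repeat the following $\lceil\log N\rceil+1$ times: replace $\hat U$ and $\hat V$ simultaneously by orthonormal bases for the columns of
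$$\sum_{\tilde s_t=k}Y_t\hat V\hat V^\top Y_t^\top\hat U\qquad\text{and}\qquad\sum_{\tilde s_t=k}Y_t^\top\hat U\hat U^\top Y_t\hat V.$$
Return $\hat R_k=\sqrt p\,\hat U$ and $\hat C_k=\sqrt q\,\hat V$.

Step 1 uses the enumeration idea of Deshpande et al. (2006). It examines $O(n^{Mr})$ candidates, so the running time is polynomial, although of high degree. Step 3 is an iterated projection in the manner of Yu et al. (2022) and Han et al. (2024). The algorithm does not use $\alpha$ or $\beta$.

### 3.2 The quasi-maximum likelihood estimator

The working model is (3) with $F_0=0$, Gaussian innovations and independent $N(0,\sigma^2)$ errors. Fix a constant $K\ge\max(c_0,M)$, with $c_0$ as in Section 4.1. The QMLE $\hat\theta$ maximizes the exact likelihood of the working model subject to three restrictions:

- $\sigma^2$, $\sigma_\epsilon^2$ and the eigenvalues of $R_k^\top R_k/p$ and $C_k^\top C_k/q$ lie in $[1/K,K]$;
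- $B_k$, $\Phi_k$ and $\Gamma_k$ have norm at most $K$;
- all initial and transition probabilities are at least $1/K$.

Let $\hat w_{t|n}^{(k)}$ be the exact posterior probability of $s_t=k$ under $\hat\theta$.

## 4 Assumptions and asymptotic results

### 4.1 Assumptions

Fix $\alpha>16$ and $\beta\ge2$. The constant $c_0\ge1$ does not depend on $n$. Each bound holds for all values of the free indices and all large $n$.

**Assumption A.** The chain is stationary, irreducible and aperiodic, with a fixed transition matrix $(p_{k\ell})$.

**Assumption B.**

(1) $D_k^{(1)}=R_k^\top R_k/p$ and $D_k^{(2)}=C_k^\top C_k/q$ are diagonal, with diagonal entries in $[1/c_0,c_0]$. The entries of $R_k$ and $C_k$ are bounded by $c_0$.

(2) $\|Q_\ell\Lambda_kf_t\|^2\ge N/c_0$ for $k\ne\ell$.

**Assumption C.** The matrices $B_k,\Phi_k,\Gamma_k$ are bounded, and the following hold.

(1) $\mathbb E\|F_t\|_F^\alpha\le c_0$.

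(2) Let $\bar F_t=(D_{s_t}^{(1)})^{1/2}F_t(D_{s_t}^{(2)})^{1/2}$. Within each regime, the averages of $f_tf_t^\top$, $\bar F_t\bar F_t^\top$ and $\bar F_t^\top\bar F_t$ converge in probability to positive definite limits.

(3) For each $a>0$ there is $\kappa>0$ such that, w.p.a.1, $\lambda_{\min}(\sum_{t\in A}f_tf_t^\top)\ge\kappa n$ for all $A\subset\{t:s_t=k\}$ with $|A|\ge an$.

**Assumption D.** Write $E_t=(e_{t,ij})$ and $\langle X\rangle=X-\mathbb EX$.

(1) $\mathbb Ee_{t,ij}=0$ and $\mathbb E|e_{t,ij}|^\alpha\le c_0$.

(2) $\sum_{t',i',j'}|\mathbb Ee_{t,ij}e_{t',i'j'}|\le c_0$ and $\sum_{i',j'}|\mathbb Ee_{t,ij'}e_{t,i'j}|\le c_0$.

(3) For deterministic weights $a$ bounded by one, each of the following has second moment at most $c_0$:

- (3.1) $\ n^{-1/2}\sum_tI_{tk}\langle e_{t,ij}e_{t,i'j'}\rangle$;
- (3.2) $\ (nN)^{-1/2}\sum_{t,i',j'}I_{tk}\,a_{t,i'j'}\langle e_{t,ij'}e_{t,i'j}\rangle$;
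- (3.3) $\ (np)^{-1/2}\sum_{t,i'}I_{tk}\,a_{t,i'}\langle e_{t,ij'}e_{t,i'j}\rangle$;
- (3.4) $\ N^{-1/2}\sum_{i,j}I_{tk}\,a_{ij}\langle e_{t,ij}e_{t,i'j'}\rangle$.

(4) $\mathbb E\|N^{-1/2}R_k^\top E_tC_k\|_F^\beta\le c_0$.

**Assumption E.** $\mathbb E\|n^{-1/2}\sum_tI_{tk}F_t\,v^\top E_tw\|_F^2\le c_0$ for all deterministic unit vectors $v,w$.

These are Assumptions A–E of YXKG, with two points made explicit. One is the lower bound in B(1). The other is that C(3), their C(2.4), holds uniformly over subsets; their proof of consistency applies it to a subset that depends on the data. We omit their ordering and sign conventions, which do not affect $\mathcal L$ or $d$.

We consider three classes:

- $\mathcal P_1$, the models satisfying A–D;
- $\mathcal P_2$, the models satisfying A–E;
- $\mathcal P_3$, the models satisfying A–D in which the process $(E_t)$ is independent of the process $(s_t,F_t)$.

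Conditioning on $(s_t,F_t)$ and using D(2) shows that $\mathcal P_3\subset\mathcal P_2\subset\mathcal P_1$.

### 4.2 Asymptotic results

Let $\beta_0=2\alpha/(\alpha-4)$, which is less than $8/3$, and define
$$\gamma_2=\max\Big\{1,\frac{\alpha\beta}{2(\alpha+\beta)}\Big\},\qquad\gamma_1=\min\Big\{\frac\alpha4,\gamma_2\Big\},\qquad\gamma_3=1+\min(\alpha,\beta)\Big(\frac12-\frac1\beta\Big).$$

**Theorem 1 (Number of misdated periods).** *Let $j\in\{1,2,3\}$. For every model in $\mathcal P_j$, Algorithm 1 satisfies $\mathcal L(\hat s)=O_p(nN^{-\gamma_j})$. In particular, $\mathcal L(\hat s)=0$ w.p.a.1 if $n=o(N^{\gamma_j})$.*

**Theorem 2 (Lower bound for the states).** *Let $M=2$, $k_1\ge2$ and $j\in\{1,2,3\}$. If $j=2$, assume $\beta\ge\beta_0$. There are $c>0$ and two models in $\mathcal P_j$ such that, for all large $n$, every estimator $\hat s$ satisfies*
$$\Pr\{\mathcal L(\hat s)\ge c\,nN^{-\gamma_j}\}\ge c\min\{1,nN^{-\gamma_j}\}$$
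*under at least one of them.*

*Except when $j=1$ and $\beta>\alpha$, a single model suffices, so the estimator may know all parameters. In that model the $E_t$ are i.i.d. with identity covariance, and the transition matrix is any given one with positive entries. The probability then tends to one if $nN^{-\gamma_j}\to\infty$.*

Under the hypotheses of Theorem 2, exact recovery throughout $\mathcal P_j$ is therefore possible if and only if $n=o(N^{\gamma_j})$. This gives the table in Section 1.

**Theorem 3 (States estimated by the QMLE).** *Suppose either that the model is in $\mathcal P_1$ and $n=o(N^{\gamma_1})$, or that it is in $\mathcal P_3$ and $n=o(N^{\min(\alpha,\beta)/2})$. Then there is $c>0$ such that, after relabelling, w.p.a.1,*
$$\max_{t,k}|\hat w_{t|n}^{(k)}-I_{tk}|\le e^{-cN}.$$

For the QMLE of Section 3.2, the conclusion of Theorem 2(1) of YXKG thus holds up to the sharp threshold for $\mathcal P_1$, with an exponentially small error.

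**Theorem 4 (Convergence rates).** *Let the model be in $\mathcal P_2$, and suppose that $\beta\ge\beta_0$ or $n=o(N^{\gamma_2})$. After relabelling, Algorithm 1 satisfies $d^2(\hat R_k,R_k)=O_p(w_1)$ and $d^2(\hat C_k,C_k)=O_p(w_2)$ for every $k$.*

For $\beta\ge\beta_0$, the rates (2) persist even when exact dating is impossible.

**Theorem 5 (Lower bound for the loadings).** *Let $M=2$ and $k_1\ge2$. There is $c>0$ such that for every estimator $\hat R_1$, even one that is given the regime sequence, some model in $\mathcal P_2$ has*
$$\liminf_{n\to\infty}\Pr\{d^2(\hat R_1,R_1)\ge c\,w_1\}\ge1/3.$$
*The same holds for $C_1$ and $w_2$ if $k_2\ge2$.*

In Theorems 2 and 5, the constant $c_0$ of the models depends only on $\alpha,\beta,k_1,k_2$.

The example behind $1/(n^2p)$ has errors that are uncorrelated with the factors but not independent of them. It does not conflict with Yu et al. (2022), who also assume mixing and a fourth-order condition on factor–error products (their Assumptions A and E.2). Theorem 5 shows that their faster rate cannot be obtained from A–E alone.

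## 5 Least Favourable Examples

In every example $M=2$ and $B_k=\Phi_k=\Gamma_k=0$, so $F_t=\epsilon_t$.

Take $2k_1+1$ disjoint blocks in $[p]$, each of size $\lfloor p/(2k_1+1)\rfloor$. Their normalized indicators form the columns of two $p\times k_1$ matrices $W,Z$ and one further vector $u$. Form the $q\times k_2$ matrix $V$ in the same way from $k_2$ blocks in $[q]$. Let $w,z,v$ be the first columns of $W,Z,V$.

Let $H_t$ be $k_1\times k_2$ with i.i.d. entries uniform on $[-2,-1]\cup[1,2]$. Put $\iota_1=1$ and $\iota_2=-1$. The errors have the form $E_t=G_t+O_t$, where $G_t$ is centred Gaussian. Unless stated otherwise, the random ingredients are mutually independent, and those indexed by $t$, other than the chain, are i.i.d. over time.

### 5.1 Examples for the states

For $\lambda\in(0,1]$, let $\Theta$ be the diagonal matrix of acute angles with $\sin\Theta=\frac12\operatorname{diag}(\lambda,1,\dots,1)$, and put
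$$U_k=W\cos\Theta+\iota_kZ\sin\Theta.$$
When $\lambda$ is small, the first row factor has almost the same loadings in both regimes.

**Example 1 (A large shock masked by noise).** Let $R_k=\sqrt p\,U_k$ and $C_k=\sqrt q\,V$. Let $K_0=I$. For $i\in[k_1]$, let $K_i$ be diagonal with $1/\lambda$ in position $i$ and $\lambda$ elsewhere. Draw $\kappa_t\in\{0,\dots,k_1\}$ with $\Pr(\kappa_t=i)=\lambda^\alpha/k_1$ for $i\ge1$. Set
$$F_t=K_{\kappa_t}H_t,\qquad O_t=\chi_t\sqrt N\,ZLA_tV^\top,\qquad L=(\sin\Theta)K_1=\tfrac12\operatorname{diag}(1,\lambda,\dots,\lambda).$$
Here $A_t$ has i.i.d. entries uniform on $[-4,4]$, and $\chi_t\in\{0,1\}$ has mean $\varrho$. The covariance of $\operatorname{vec}G_t$ is $I-\operatorname{Cov}(\operatorname{vec}O_t)$. There are two versions.

- (a) $\chi_t$ is independent of everything else. If $\beta\le\alpha$, take $\lambda=1$ and $\varrho=N^{-\beta/2}/2$. If $\beta>\alpha$, take $\lambda=N^{1/\beta-1/2}$ and $\varrho=1/(2N)$.
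- (b) Take $\lambda=N^{-\gamma_2/\alpha}$, and let $\chi_t$ be $1(\kappa_t=1)$ times an independent Bernoulli$(1/2)$ variable. Then $\varrho=N^{-\gamma_2}/(2k_1)$.

**Example 2 (Two datings of the same data).** Let the $s_t$ be i.i.d. uniform, and put $\lambda=N^{-1/4}$ and $\vartheta=\Theta_{11}$. With probability $1-\lambda^\alpha$, set $F_t=H_t$. Otherwise, let $F_t$ have a single nonzero entry $\varsigma_t/\sin\vartheta$ in a uniformly chosen position, where $\varsigma_t$ is a fair sign. Call $t$ *special* if that position is $(1,1)$. Put
$$z^\pm=z\cos\vartheta\pm u\sin\vartheta,\qquad u^\pm=u\cos\vartheta\mp z\sin\vartheta,$$
and obtain $U_k^\pm$ from $U_k$ by replacing $z$ with $z^\pm$. Model $\pm$ has $R_k=\sqrt p\,U_k^\pm$, $C_k=\sqrt q\,V$, standard Gaussian $G_t$, and
$$O_t=\begin{cases}\pm\,\iota_{s_t}\varsigma_t\sqrt N\,(\cot\vartheta)\,u^\pm v^\top,&t\text{ special},\\ \sqrt N\,(U_{s_t}-U_{s_t}^\pm)F_tV^\top,&\text{otherwise}.\end{cases}$$

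### 5.2 Examples for the loadings

**Example 3 (A weak second Kronecker component).** Let $F_t=\sqrt{3/7}\,H_t$, so that its entries have unit variance. Let $G_t$ be standard Gaussian. For bounded deterministic vectors $g\in\mathbb R^p$ and $h\in\mathbb R^q$, set
$$R_1=\sqrt p\operatorname{diag}(g)W,\quad C_1=\sqrt q\operatorname{diag}(h)V,\quad R_2=\sqrt p\,Z,\quad C_2=\sqrt q\,V,$$
$$O_t=I_{t1}\sqrt{N/n}\,\operatorname{diag}(a)\,WF_tV^\top\operatorname{diag}(b).$$
The random vectors $a$ and $b$ are drawn once for the whole sample. Their coordinates are independent, symmetric and bounded.

**Example 4 (A tilt absorbed by the errors).** Let $F_t$ be as in Example 3, except that its first row is standard Gaussian. Let $C_k=\sqrt q\,V$ and $R_1=\sqrt p\,W$. Let $R_2$ be $\sqrt p\,Z$ with its first column replaced by $\sqrt p\,w$. The first model has standard Gaussian errors. The second replaces $w$ in both regimes by $w_*=w\cos\phi+u\sin\phi$, where $\phi=1/(2N)$. Its errors are Gaussian with covariance
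$$I+N\,(VV^\top)\otimes(ww^\top-w_*w_*^\top).$$

## 6 Conclusions and Discussions

Consider two regimes, $k_1\ge2$ and $\beta\ge8/3$. Under A–D, the first condition in (1) can be relaxed from 16 to 4 and no further, and the second cannot be relaxed. Under A–E, the loading rate $w_1$ needs neither condition and is optimal in every term.

Some cases remain open. For $\mathcal P_2$ with $2\le\beta<\beta_0$, we have only the upper bound on the number of misdated periods. We have not determined the minimax loading rate over $\mathcal P_3$. Finally, Theorem 3 concerns the exact likelihood, whereas the EM algorithm of YXKG uses the approximate filter of Kim (1994).

## SUPPLEMENTARY MATERIAL

Section A proves two lemmas used for the upper bounds. Sections B to F prove Theorems 1 to 5.

### A Details for estimation

Let $\mathcal Y,\mathcal X,\Xi$ be the $N\times n$ matrices with columns $y_t,x_t,\xi_t$. Put
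$$\delta_n=n^{-1/4}+N^{-1/2},\qquad\Omega_k=n^{-1}\sum_tI_{tk}\langle\xi_t\xi_t^\top\rangle.$$
By B(1), C(1), D(1) and Jensen's inequality, $\mathbb E\|x_t\|^\alpha+\mathbb E\|\xi_t\|^\alpha\lesssim1$. By D(2) and D(3.1),
$$\|\mathbb E\xi_t\xi_t^\top\|\le c_0/N,\qquad\mathbb E\|\Omega_k\|_F^2\le c_0/n,\qquad\text{and hence}\qquad\|\Xi\|^2=O_p(n\delta_n^2). \tag{A.1}$$

**Lemma A.1.** *Let the model be in $\mathcal P_1$.*

*(1) If $\hat{\mathcal X}$ has rank at most $Mr$ and $\|\mathcal Y-\hat{\mathcal X}\|_F^2\le\|\Xi\|_F^2+O_p(n\delta_n^2)$, then $\|\hat{\mathcal X}-\mathcal X\|_F^2=O_p(n\delta_n^2)$.*

*(2) If random projections $\bar P_1,\dots,\bar P_M$ of rank at most $r$ satisfy $\sum_t\min_k\|x_t-\bar P_kx_t\|^2=O_p(n\delta_n^2)$, then $\max_k\|\bar P_k-P_k\|=O_p(\delta_n)$ after relabelling.*

*Proof.* (1) The matrix $\hat{\mathcal X}-\mathcal X$ has rank at most $2Mr$. Expanding the square gives
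$$\|\hat{\mathcal X}-\mathcal X\|_F^2\le2\sqrt{2Mr}\,\|\Xi\|\,\|\hat{\mathcal X}-\mathcal X\|_F+O_p(n\delta_n^2).$$
The claim follows from (A.1).

(2) We use the pigeonhole argument of Urga and Wang (2024) and YXKG. For each $k$, some $\bar P_{j(k)}$ attains the minimum on at least a fraction $1/M$ of the dates with $s_t=k$. By A, C(3) and B(1), w.p.a.1 these dates contribute at least a constant times $n\|(I-\bar P_{j(k)})P_k\|^2$ to the sum. Hence $\|(I-\bar P_{j(k)})P_k\|=O_p(\delta_n)$. When this norm is below one, $\bar P_{j(k)}$ has rank $r$ and the norm equals $\|\bar P_{j(k)}-P_k\|$.

By B, $1\lesssim\|P_k-P_\ell\|\,\|f_t\|$ for $k\ne\ell$. Taking expectations shows that $\|P_k-P_\ell\|$ is bounded away from zero. So $j(\cdot)$ is a permutation w.p.a.1. ∎

**Lemma A.2.** *Let random projections satisfy $\max_k\|\bar P_k-P_k\|=O_p(n^{-1/4}+N^{-a})$ for some $a>0$, and put $\bar Q_k=I-\bar P_k$. Let $\mathcal B$ be the set of dates that violate*
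$$\min_{\ell\ne s_t}\|\bar Q_\ell y_t\|^2-\|\bar Q_{s_t}y_t\|^2\ge1/(2c_0). \tag{A.2}$$
*Put $\gamma=\min(\gamma_2,a\alpha/2)$ for a model in $\mathcal P_1$, or $\gamma=\min(\gamma_3,a\alpha)$ for a model in $\mathcal P_3$. Then*
$$|\mathcal B|=O_p(nN^{-\gamma}),\qquad\sum_{t\in\mathcal B}\|y_t\|^2=O_p\big(nN^{-\gamma(1-2/\alpha)}\big).$$

*Proof.* Let $\delta=\max_k\|\bar P_k-P_k\|$ and $\eta=1/(24c_0)$. Define
$$\zeta_t=\max_\ell\|P_\ell\xi_t\|,\qquad T_t=\max_{\ell\ne s_t}\frac{|\xi_t^\top Q_\ell x_t|}{\|Q_\ell x_t\|},\qquad\omega_t=(1+\|x_t\|)(1+\|\xi_t\|).$$

**Step (1).** We show that (A.2) holds if $\max(\zeta_t,T_t,\delta\omega_t)\le\eta$. Let $k=s_t$, $\ell\ne k$ and $D=\|Q_\ell x_t\|\ge c_0^{-1/2}$. Since $Q_kx_t=0$,
$$\begin{aligned}\|\bar Q_\ell y_t\|^2-\|\bar Q_ky_t\|^2&\ge\|\bar Q_\ell x_t\|^2-\|\bar Q_kx_t\|^2+2\xi_t^\top(\bar Q_\ell-\bar Q_k)x_t-\|\bar P_\ell\xi_t\|^2\\&\ge(D-\eta)^2-\eta^2-2(\eta D+2\eta)-(2\eta)^2\\&=D^2-4\eta D-4\eta-4\eta^2\ \ge\ D^2/2.\end{aligned}$$

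**Step (2).** We bound the tails of $\zeta_t$ and $T_t$. By B(1) and D(4), $\mathbb E\zeta_t^\beta\lesssim N^{-\beta/2}$. Thus $\Pr(\zeta_t>\eta)\lesssim N^{-\beta/2}$, and $\beta/2\ge\max(\gamma_2,\gamma_3)$.

There are two bounds on $T_t$. First, $Q_\ell x_t$ lies in the span of $\Lambda_1,\dots,\Lambda_M$, a deterministic space of dimension at most $Mr$. So $\mathbb ET_t^2\lesssim1/N$ by (A.1). Second, $\xi_t^\top Q_\ell x_t=\xi_t^\top(P_{s_t}-P_\ell)x_t$, so $T_t\lesssim\zeta_t\|x_t\|$. With $m=\alpha\beta/(\alpha+\beta)$, Hölder's inequality gives $\mathbb ET_t^m\lesssim N^{-m/2}$. Together these yield $\Pr(T_t>\eta)\lesssim N^{-\gamma_2}$.

In $\mathcal P_3$, both bounds apply conditionally on $(s_t,F_t)$. With $\nu=\min(\alpha,\beta)/\beta$,
$$\Pr(T_t>\eta\mid s_t,F_t)\lesssim\min\{N^{-1},\ \|x_t\|^\beta N^{-\beta/2}\}\le N^{-(1-\nu)}\big(\|x_t\|^\beta N^{-\beta/2}\big)^\nu.$$
Since $\beta\nu\le\alpha$, taking expectations gives $\Pr(T_t>\eta)\lesssim N^{-\gamma_3}$.

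**Step (3).** We have $\mathbb E\omega_t^{\alpha/2}\lesssim1$ in $\mathcal P_1$, and $\mathbb E\omega_t^\alpha\lesssim1$ in $\mathcal P_3$. In particular, $\max_t\omega_t=O_p(n^{2/\alpha})=o_p(n^{1/4})$. Given $\varepsilon>0$, there is therefore a constant $K'$ such that, with probability at least $1-\varepsilon-o(1)$,
$$\mathcal B\subset\{t:\ \zeta_t>\eta,\ \text{ or }\ T_t>\eta,\ \text{ or }\ K'N^{-a}\omega_t>\eta/2\}.$$
Each date belongs to the set on the right with probability $O(N^{-\gamma})$. By Hölder's inequality, the expectation of $\|y_t\|^2$ times the indicator of this event is $O(N^{-\gamma(1-2/\alpha)})$. Both claims follow from Markov's inequality. ∎

### B Details for Theorem 1

**Step (1).** The matrix $(\tilde y_1,\dots,\tilde y_n)$ satisfies the hypothesis of Lemma A.1(1), because $\mathcal X$ has rank at most $Mr$. Thus $\sum_t\|\tilde y_t-x_t\|^2=O_p(n\delta_n^2)$.

We use the volume sampling theorem of Deshpande et al. (2006). It implies that any finite family of vectors contains at most $r$ members whose span has a sum of squared distances to the family at most $r+1$ times that of the best $r$-dimensional subspace. Apply this to the $\tilde y_t$ of each true regime. The minimum in Step 1 of Algorithm 1 is then at most $(r+1)\sum_t\|\tilde y_t-x_t\|^2$.

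The triangle inequality and Lemma A.1(2) give $\max_k\|\tilde P_k-P_k\|=O_p(\delta_n)$ after relabelling. Lemma A.2 with $a=1/2$ now gives
$$\sum_t1(\tilde s_t\neq s_t)=O_p(nN^{-\gamma_1}),\qquad\Delta:=\frac1n\sum_{\tilde s_t\ne s_t}\|y_t\|^2=O_p\big(N^{-\gamma_1(1-2/\alpha)}\big). \tag{B.1}$$
The exponent $\gamma_1(1-2/\alpha)$ always exceeds $1/2$. It is at least one when $\beta\ge\beta_0$.

**Step (2).** Put $S_k=n^{-1}\sum_tI_{tk}x_tx_t^\top$ and $\Upsilon_k=n^{-1}\sum_tI_{tk}\xi_tx_t^\top$. By (A.1),
$$\hat S_k=S_k+\Upsilon_k^\top+\Upsilon_k+\Omega_k+J_k,\qquad\|J_k\|\le c_0/N+\Delta. \tag{B.2}$$
By C(3), w.p.a.1 $S_k$ has the column space of $\Lambda_k$ and its $r$-th eigenvalue is bounded away from zero. Also $\|\Upsilon_k\|\le\|\Xi\|\,\|\mathcal X\|_F/n=O_p(\delta_n)$. Assumption E, applied to coordinate vectors, improves this to $\mathbb E\|\Upsilon_k\|_F^2\lesssim1/n$.

The Davis–Kahan theorem therefore gives $\|\hat P_k-P_k\|=O_p(\delta_n)$ in $\mathcal P_1$. In $\mathcal P_2$ with $\beta\ge\beta_0$, it gives $O_p(n^{-1/2}+N^{-1})$.

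**Step (3).** Apply Lemma A.2 to the $\hat P_k$, noting that $\mathcal L(\hat s)\le|\mathcal B|$. The choice $a=1/2$ proves the case $j=1$. It also proves $j=2,3$ when $\beta\le\alpha$, because then $\gamma_2\le\alpha/4$ and $\gamma_3\le\alpha/2$. When $j=2,3$ and $\beta>\alpha$, we may take $a=1$, and $\gamma_2\le\alpha/2$ and $\gamma_3\le\alpha$. ∎

### C Details for Theorem 2

We first check Assumption C for all four examples. In each, $f_t$ is centred, $\mathbb E\|f_t\|^\alpha\lesssim1$, and $\operatorname{Cov}(f_t)$ is a multiple of $I_r$ with a positive limit. The matrices $D_k^{(1)},D_k^{(2)}$ equal the identity, except in Example 3, where Section F makes them converge to it. So C(1) holds, and C(2) follows from Chebyshev's inequality.

Outside $o_p(n)$ dates, $f_t$ agrees with an i.i.d. sequence from a fixed law whose independent coordinates have bounded densities. Under such a law, $\sup_{\|x\|=1}\Pr(|x^\top f|\le\tau)\lesssim\tau$. Given $a>0$, choose $\tau$ small and apply the Glivenko–Cantelli theorem for slabs. Then w.p.a.1, for every unit vector $x$, at most $an/2$ dates have $|x^\top f_t|\le\tau$. This gives C(3) with $\kappa=a\tau^2/2$.

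**Lemma C.1.** *Let $E_t=G_t+O_t$. Suppose the $\operatorname{vec}G_t$ are i.i.d. $N(0,\Sigma_G)$, independent of everything else, and the entries of $\Sigma_G-I$ are $O(1/N)$. Suppose that, given the chain, the $O_t$ are independent and centred, with a covariance that does not depend on the chain. If $\bar o_t=\max_{i,j}|O_{t,ij}|$ satisfies $\mathbb E(\bar o_t^2+\bar o_t^4)\lesssim1/N$ and $\mathbb E\bar o_t^\alpha\lesssim1$, then D(1)–D(3) hold.*

*Proof.* D(1) is immediate. Different dates are uncorrelated, and the entries of $\operatorname{Cov}(\operatorname{vec}E_t)-I$ are $O(1/N)$. This gives D(2).

Each sum in D(3) is built from variables
$$\mathcal Q_t=m^{-1/2}\sum_{l=1}^ma_{tl}\,e_{t,\mu_l}e_{t,\nu_l},$$
with $m\le N$ distinct ordered pairs of positions $(\mu_l,\nu_l)$. Given the chain, the $\langle\mathcal Q_t\rangle$ are independent and centred, so it suffices to bound $\operatorname{Var}\mathcal Q_t$. The part quadratic in $G_t$ has variance at most $2\|\Sigma_G\|^2\lesssim1$, because its coefficient matrix has Frobenius norm at most one. By the Cauchy–Schwarz inequality, the rest has second moment $\lesssim m\,\mathbb E(\bar o_t^2+\bar o_t^4)\lesssim1$. ∎

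Since $\|\Sigma_G\|\lesssim1$, the Gaussian part always satisfies D(4). We check D(4) only for $O_t$.

**Proof of Theorem 2.**

**Step (1): Example 1 satisfies the assumptions.** B(1) is immediate. Since $U_1^\top U_2=\cos2\Theta$, for $k\ne\ell$ we have
$$N^{-1/2}\|Q_\ell\Lambda_kf_t\|=\|(\sin2\Theta)F_t\|_F\ge\|(\sin\Theta)F_t\|_F\ge1/2. \tag{C.1}$$
The last inequality holds because each $(\sin\Theta)K_i$ has a diagonal entry of at least $1/2$. For $i=0$ this uses $k_1\ge2$. So B(2) holds.

In both versions $\varrho\le1/(2N)$. Hence $\|\operatorname{Cov}(\operatorname{vec}O_t)\|=4\varrho N/3\le2/3$, and $G_t$ is well defined. Also $\bar o_t\lesssim\chi_t$, so Lemma C.1 applies. Since $(\sin\Theta)L=(\lambda/4)I$,
$$N^{-1/2}R_k^\top O_tC_k=\iota_k\chi_t\sqrt N\,(\lambda/4)A_t.$$
Our choices satisfy $\varrho(\lambda\sqrt N)^\beta\le1$, which gives D(4). Thus version (a) is in $\mathcal P_3$ and version (b) is in $\mathcal P_1$.

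In version (b), the summands in Assumption E are centred and uncorrelated. Their second moments are
$$\lesssim1+\varrho N\lambda^{-2}\le1+N^{1-\gamma_2(1-2/\alpha)}.$$
This is bounded when $\beta\ge\beta_0$, and version (b) is then in $\mathcal P_2$.

**Step (2): The bound in Example 1.** Let $\gamma=\gamma_3$ in version (a) and $\gamma=\gamma_2$ in version (b). In both, $\Pr(\kappa_t=\chi_t=1)=N^{-\gamma}/(2k_1)$. On this event,
$$Y_t=\sqrt N\,\big(W(\cos\Theta)K_1H_t+ZLA_t^*\big)V^\top+G_t,\qquad A_t^*=A_t+\iota_{s_t}H_t.$$
Call $t$ *ambiguous* if, in addition, all entries of $A_t^*$ lie in $[-2,2]$.

Given $s_t$ and $H_t$, the matrix $A_t^*$ is uniform on a cube of side 8 that contains $[-2,2]^r$. It follows that the indicators of ambiguity are i.i.d. and independent of the chain, with mean $2^{-r}N^{-\gamma}/(2k_1)$. Moreover, the law of $Y_t$ at an ambiguous date does not depend on $s_t$.

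Reveal the set $\mathcal A$ of even ambiguous dates $t<n$, together with all $s_t$ for $t\notin\mathcal A$. Given this information and the data, the regimes at dates in $\mathcal A$ are independent. The probability of $s_t=k$ is proportional to $p_{s_{t-1}k}\,p_{ks_{t+1}}$, so it is at least $\min_{k,\ell}p_{k\ell}^2$.

Take the labelling of $\hat s$ that agrees best with the revealed regimes. The other labelling makes at least $n/4$ errors. For the chosen one, the number of errors stochastically dominates a binomial variable $X$ with mean $\mu\asymp nN^{-\gamma}$. The Paley–Zygmund inequality gives
$$\Pr(X\ge\mu/2)\ge\frac{\mu}{4(1+\mu)}, \tag{C.2}$$
and by Chebyshev's inequality this probability tends to one if $\mu\to\infty$. This proves the theorem for $j=3$ and $j=2$. It also covers $j=1$ with $\beta\le\alpha$, where $\gamma_1=\gamma_2$.

**Step (3): Example 2 is in $\mathcal P_1$.** Assumption B follows as in (C.1). The matrix $O_t$ is $\iota_{s_t}$ times an odd function of $F_t$. So, given the chain, it is centred and its covariance does not depend on the chain.

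The entries of $U_k-U_k^\pm$ are $O(\lambda^2/\sqrt p)$. Hence $\bar o_t\lesssim N^{-1/2}$ when $F_t=H_t$. On the remaining event, of probability $\lambda^\alpha$, we have $\bar o_t\lesssim1/\lambda$. Since $\lambda^{\alpha-4}\le1/N$, Lemma C.1 applies.

At a special date, $R_k^\top O_t=0$ because $u^\pm$ is orthogonal to the columns of $U_k^\pm$. At other dates, note that $z-z^\pm$ has norm $O(\lambda)$ and is orthogonal to $W$ and to all columns of $Z$ except the first. Thus $\|(U_k^\pm)^\top(U_\ell-U_\ell^\pm)\|\lesssim\lambda^3$ for all $k,\ell$, and
$$\|N^{-1/2}R_k^\top O_tC_k\|_F\lesssim\sqrt N\lambda^3\|F_t\|_F\lesssim\sqrt N\lambda^2=1.$$
So D(4) holds for every $\beta$.

**Step (4): The bound in Example 2.** At a date that is not special, both models give $Y_t=\sqrt N\,U_{s_t}F_tV^\top+G_t$. At a special date, the identity $u=u^\pm\cos\vartheta\pm z^\pm\sin\vartheta$ gives
$$Y_t=\varsigma_t\sqrt N\Big(w\cot\vartheta\pm\iota_{s_t}\frac{u}{\sin\vartheta}\Big)v^\top+G_t.$$
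Changing the model and reversing the regime at every special date therefore leaves the data unchanged. The new regime sequence is again i.i.d. uniform and independent of $(F_t,G_t)$. So the two models can be coupled to produce the same data.

Let $X$ be the number of special dates. It is binomial with mean $\mu=nN^{-\alpha/4}/r$. By the triangle inequality, the losses of any estimator under the two models add up to at least $\min(X,n-X)$. By (C.2) and Markov's inequality,
$$\Pr(\mu/2\le X\le n/2)\ge\frac\mu{4(1+\mu)}-\frac{2\mu}n\gtrsim\min(1,\mu)$$
for large $n$. Under one of the two models, $\mathcal L\ge\mu/4$ with at least half this probability. This proves the case $j=1$ with $\beta>\alpha$, where $\gamma_1=\alpha/4$. ∎

### D Details for Theorem 3

**Step (1).** We collapse the observations as in Jungbacker and Koopman (2015). Fix an admissible $\theta$ and a path $\mathbf m=(m_t)$. In this step, all parameters are those of $\theta$. Define $g_0=0$ and
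$$g_t=(\Lambda_{m_t}^\top\Lambda_{m_t})^{-1}\Lambda_{m_t}^\top\operatorname{vec}Y_t,\qquad\mathbf v_t=g_t-\operatorname{vec}B_{m_t}-(\Gamma_{m_t}\otimes\Phi_{m_t})g_{t-1}.$$
Then $\|g_t\|\lesssim\|y_t\|$, and the map from $(g_t)$ to $\mathbf v=(\mathbf v_t)$ has unit Jacobian.

Under the working model with path $\mathbf m$, the vector $\mathbf v$ is $N(0,\Sigma)$ and is independent of the residuals $Q_{m_t}y_t$. The matrix $\Sigma-\sigma_\epsilon^2I$ is block tridiagonal, with blocks of size $O(1/N)$. For large $N$, the eigenvalues of $\Sigma$ are thus bounded above and below. A Neumann series shows that $\Sigma^{-1}$ has bounded absolute row sums.

Up to a term depending only on $(n,N,\sigma^2)$, the joint log density of the data and the path is
$$-\frac N{2\sigma^2}\sum_t\|Q_{m_t}y_t\|^2+\mathcal H(\mathbf m), \tag{D.1}$$
where
$$\mathcal H(\mathbf m)=-\tfrac12\mathbf v^\top\Sigma^{-1}\mathbf v-\tfrac12\log\det\Sigma-\tfrac12\sum_t\log\det(\Lambda_{m_t}^\top\Lambda_{m_t}/N)+\log\Pr(\mathbf m).$$
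Uniformly in $\theta$ and $\mathbf m$, we have $|\mathcal H(\mathbf m)|\lesssim\sum_t(1+\|y_t\|^2)=O_p(n)$.

Let $\mathbf m_*$ differ from $\mathbf m$ at one date. Then $\mathbf v-\mathbf v_*$ and $\Sigma-\Sigma_*$ have a bounded number of nonzero entries, and
$$\mathbf v^\top\Sigma^{-1}\mathbf v-\mathbf v_*^\top\Sigma_*^{-1}\mathbf v_*=(\mathbf v-\mathbf v_*)^\top\Sigma^{-1}(\mathbf v+\mathbf v_*)+(\Sigma^{-1}\mathbf v_*)^\top(\Sigma_*-\Sigma)\Sigma_*^{-1}\mathbf v_*.$$
The other terms of $\mathcal H$ change by $O(1)$. Hence
$$|\mathcal H(\mathbf m)-\mathcal H(\mathbf m_*)|\lesssim1+\max_t\|y_t\|^2=O_p(n^{2/\alpha})=o_p(N), \tag{D.2}$$
because $n=o(N^{\alpha/2})$ in both cases of the theorem.

**Step (2).** The log likelihood is within $n\log M$ of the maximum over paths of the joint log density. Compare $\hat\theta$ with the admissible parameter obtained by replacing its loadings with the true ones. If $\bar P_k$ are the projections on the loading spaces of $\hat\theta$, then (D.1) gives
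$$\sum_t\min_k\|y_t-\bar P_ky_t\|^2\le\|\Xi\|_F^2+O_p(n/N).$$
Apply Lemma A.1(1) to the projections of the $y_t$ on their nearest fitted spaces, and then apply Lemma A.1(2). After relabelling, $\max_k\|\bar P_k-P_k\|=O_p(\delta_n)$.

**Step (3).** Lemma A.2 with $a=1/2$ has $\gamma=\gamma_1$ in $\mathcal P_1$ and $\gamma=\min(\alpha,\beta)/2$ in $\mathcal P_3$. So w.p.a.1, (A.2) holds at every date. By (D.1) and (D.2), correcting one wrong label in any path then multiplies its joint density by at least $\exp\{N/(4c_0K)-o_p(N)\}$. Summing over the labels at the other dates shows that every wrong label has posterior probability at most $\exp\{-N/(8c_0K)\}$, w.p.a.1. The theorem follows. ∎

### E Details for Theorem 4

By (B.1), $\Delta=O_p(1/N)$ if $\beta\ge\beta_0$. Otherwise $\gamma_1=\gamma_2$ and $n=o(N^{\gamma_2})$, so $\Delta=0$ w.p.a.1. In (B.2) we therefore have
$$\|J_k\|=O_p(1/N),\qquad\|\Upsilon_k\|+\|\Omega_k\|=O_p(n^{-1/2}).$$
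Fix $k$. In this section, $U=(u_a)$ and $V=(v_b)$ denote $R_k$ and $C_k$ with normalized columns.

**Step (1).** For an $N\times N$ matrix $S$, define
$$\mathcal R_S(\hat U,\hat V)=\sum_{b=1}^{k_2}(\hat v_b\otimes I_p)^\top S\,(\hat v_b\otimes\hat U).$$
For $S=\operatorname{vec}(X)\operatorname{vec}(X')^\top$, this equals $X\hat V\hat V^\top X'^\top\hat U$. The row update in Algorithm 1 is thus the column space of $\mathcal R_{\hat S_k}(\hat U,\hat V)$.

Let $e=d(\hat U,U)+d(\hat V,V)$. The updated spaces do not depend on the choice of bases, so we may assume $\|\hat U-U\|_F+\|\hat V-V\|_F\le e$. By multilinearity,
$$\|\mathcal R_S(\hat U,\hat V)\|_F\lesssim\|S\|,\qquad\|\mathcal R_S(\hat U,\hat V)-\mathcal R_S(U,V)\|_F\lesssim\|S\|\,e. \tag{E.1}$$

**Step (2).** We bound the noise terms at the true loadings. First,
$$\mathcal R_{\Upsilon_k}(U,V)=n^{-1}N^{-1/2}\sum_tI_{tk}E_tV\bar F_t^\top.$$
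By Assumption E, each of its $pk_1$ entries has second moment $\lesssim1/(nN)$. Its norm is therefore $O_p((nq)^{-1/2})$.

Second, column $a$ of $\mathcal R_{\Omega_k}(U,V)$ is $\sum_b\mathcal D_{ab}v_b$, where
$$\mathcal D_{ab}=(nN)^{-1}\sum_tI_{tk}\langle E_tv_bu_a^\top E_t\rangle.$$
The entries of $v_bu_a^\top$ are $O(N^{-1/2})$. By D(3.2), each entry of $\mathcal D_{ab}$ has second moment $\lesssim1/(nN^2)$. Hence $\|\mathcal R_{\Omega_k}(U,V)\|_F=O_p((nN)^{-1/2})$.

For the column update, the first term is $O_p((np)^{-1/2})$ by the same argument. The second has columns $\sum_a\mathcal D_{ab}^\top u_a$ and obeys the same bound as above.

**Step (3).** We have $\mathcal R_{S_k}(U,V)=U\,n^{-1}\sum_tI_{tk}\bar F_t\bar F_t^\top$. By C(2) and (E.1), there is a fixed $\varepsilon\in(0,1)$ such that, w.p.a.1, the smallest singular value of $\mathcal R_{\hat S_k}(\hat U,\hat V)$ is bounded away from zero whenever $e\le\varepsilon$.

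The terms $S_k$ and $\Upsilon_k^\top$ in (B.2) contribute only columns in the span of $U$. Hence, w.p.a.1, whenever $e\le\varepsilon$ the updated errors satisfy
$$d(\hat U^{\rm new},U)\le a_R+b_ne,\qquad d(\hat V^{\rm new},V)\le a_C+b_ne.$$
The random variables $a_R,a_C,b_n$ do not depend on the iterate, and
$$a_R=O_p\big((nq)^{-1/2}+N^{-1}\big),\qquad a_C=O_p\big((np)^{-1/2}+N^{-1}\big),\qquad b_n=O_p(n^{-1/2}).$$

**Step (4).** Since $\|\hat P_k-P_k\|=o_p(1)$, the matrices $X_a$ in Algorithm 1 are within $o_p(1)$ of a reshaped orthonormal basis of the column space of $\Lambda_k$. For any such basis, the two sums used for initialization equal $k_2UU^\top$ and $k_1VV^\top$. The initial value of $e$ is therefore $o_p(1)$.

W.p.a.1 we have $2b_n\le1/3$ and $a_R+a_C\le\varepsilon/2$, so all iterates satisfy $e\le\varepsilon$. After $\lceil\log N\rceil$ updates, $e\le2(a_R+a_C)+1/N$. One more update gives
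$$d(\hat R_k,R_k)=O_p\Big(\frac1{\sqrt{nq}}+\frac1N+\frac1{n\sqrt p}\Big).$$
The bound for $C_k$ follows in the same way. ∎

### F Details for Theorem 5

Fix any chain satisfying A, and put $\varepsilon=n^{-1/2}$.

**Step (1): Example 3 is in $\mathcal P_2$.** Call $(g,h)$ *typical* if the mean of $g_i^2$ on each block is within $p^{-1/4}$ of one, and the mean of $h_j^2$ on each block is within $q^{-1/4}$ of one. For typical $(g,h)$, B(1) holds and $D_1^{(1)},D_1^{(2)}\to I$. B(2) holds because $R_1^\top R_2=0$ and $\|F_t\|_F$ is bounded below. The entries of $O_t$ are $O(\varepsilon)$, which gives D(1).

Changing the sign of one row, or of one column, in all the $E_t$ simultaneously preserves the joint law of $(s_t,F_t,E_t)_{t\le n}$. So errors in different positions are uncorrelated. Errors at different dates are uncorrelated because the $F_t$ are independent and centred. This gives D(2).

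For bounded deterministic weights $\lambda_t$ and any positions $\mu,\nu$, the sum $n^{-1/2}\sum_t\lambda_tI_{tk}\langle e_{t,\mu}e_{t,\nu}\rangle$ has bounded second moment. Indeed, its terms involving $G_t$ are centred and uncorrelated over time, and those quadratic in $O_t$ contribute $O(\sqrt n\,\varepsilon^2)$. This gives D(3.1).

In each of D(3.2)–D(3.4), terms with different row or column summation indices are multiplied by different products of signs under the sign changes. They are therefore orthogonal. So D(3.2) and D(3.3) follow from the weighted bound above, and D(3.4) follows from D(1).

For D(4), we have $R_2^\top O_t=0$ and
$$N^{-1/2}R_1^\top O_tC_1=\varepsilon I_{t1}\big(\sqrt p\,W^\top\operatorname{diag}(g_ia_i)W\big)F_t\big(\sqrt q\,V^\top\operatorname{diag}(h_jb_j)V\big).$$
Both bracketed matrices have bounded moments of every order, by Hoeffding's inequality.

Finally, each matrix $n^{-1/2}\sum_tI_{tk}F_te_{t,ij}$ has bounded second moment, because $O_t$ contributes $O(\sqrt n\,\varepsilon)=O(1)$. By sign symmetry, these matrices are orthogonal in $L^2$ for different $(i,j)$. This gives E.

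**Step (2): The term $1/(n^2p)$.** In regime 1,
$$Y_{t,ij}=(g_ih_j+\varepsilon a_ib_j)\sqrt N\,(WF_tV^\top)_{ij}+G_{t,ij}.$$
So the law of the data and regimes, given $\varpi=(g,a,h,b)$, depends only on $gh^\top+\varepsilon ab^\top$.

Define a prior $\Pi$ on $\varpi$ as follows. The $g_i$ and $a_i$ are i.i.d. from a fixed symmetric density with unit variance, compact support and a Lipschitz square root. Independently, the pairs $(h_j,b_j)$ are i.i.d. uniform on the circle of radius $\sqrt2$. Given $(g,h)$, the coordinates of $a$ and $b$ are independent, symmetric and bounded. Each typical $(g,h)$ thus defines a model as in Step (1), and $(g,h)$ is typical with $\Pi$-probability tending to one.

Let $\phi=\kappa\varepsilon/\sqrt p$ for a small constant $\kappa>0$. Define $T\varpi=(g^*,a^*,h^*,b^*)$ by
$$\begin{aligned}g^*&=g\cos\phi+\varepsilon a\sin\phi,&a^*&=a\cos\phi-\varepsilon^{-1}g\sin\phi,\\h^*&=h\cos\phi+b\sin\phi,&b^*&=b\cos\phi-h\sin\phi.\end{aligned}$$
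This rotates $(g_i,\varepsilon a_i)$ and $(h_j,b_j)$ by the same angle, so it preserves $gh^\top+\varepsilon ab^\top$.

The map $T$ preserves the law of $(h,b)$. On each pair $(g_i,a_i)$, it acts by a matrix of determinant one within $O(\kappa/\sqrt p)$ of the identity. The square root of the density of this pair is Lipschitz with compact support, so the squared Hellinger distance for one pair is $O(\kappa^2/p)$. Squared Hellinger distance is subadditive over independent coordinates. The total variation distance between the laws of $\varpi$ and $T\varpi$ is therefore $O(\kappa)$. Choose $\kappa$ so that it is at most $1/10$.

With $\Pi$-probability tending to one, the restrictions of $g$ and $a$ to each block are nearly orthogonal and have nearly equal norms. The same holds for $h$ and $b$. Since the columns of the loadings have disjoint supports, on this event
$$d\big(R_1(\varpi),R_1(T\varpi)\big)\ge\varepsilon\phi/2,\qquad d\big(C_1(\varpi),C_1(T\varpi)\big)\ge\phi/2. \tag{F.1}$$

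Let $\psi(\varpi)$ be the conditional probability that $d(\hat R_1,R_1(\varpi))<\varepsilon\phi/4$. The observations have the same law under $\varpi$ and $T\varpi$, so (F.1) implies $\psi(\varpi)+\psi(T\varpi)\le1$. Integrating gives $2\,\mathbb E_\Pi\psi\le1.1+o(1)$. Hence, for all large $n$, some typical $(g,h)$ defines a model in which
$$\Pr\Big\{d(\hat R_1,R_1)\ge\frac\kappa{4n\sqrt p}\Big\}\ge\frac13.$$

**Step (3): The term $1/(nq)$.** The second inequality in (F.1) gives, in the same way, the lower bound $\phi/4=\kappa/(4\sqrt{np})$ for $C_1$. Exchanging the roles of $(g,a)$ and $(h,b)$ in $\Pi$ and $T$ gives the lower bounds $\kappa/(4\sqrt{nq})$ for $R_1$ and $\kappa/(4n\sqrt q)$ for $C_1$.

**Step (4): The term $1/N^2$.** This is a standard two-point argument. In Example 4, the perturbation of the error covariance has norm $N\sin\phi\le1/2$ and entries $O(1/N)$. Lemma C.1 applies with $O_t=0$. The second row of $F_t$ is bounded away from zero and its loading is orthogonal to those of the other regime, which gives B(2). Both models are thus in $\mathcal P_3\subset\mathcal P_2$.

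Condition on the chain and on rows $2,\dots,k_1$ of the factors. Under either model, the $\operatorname{vec}Y_t$ are then independent Gaussian vectors with the same means and with covariance $I+N(VV^\top)\otimes(ww^\top)$. The two models are indistinguishable, and their loading spaces are at distance $\sqrt2\sin\{1/(2N)\}$. Under one of them, $d(\hat R_1,R_1)\ge1/(4N)$ with probability at least $1/2$. If $k_2\ge2$, the transposed example gives the same bound for $C_1$.

**Step (5).** For each $n$, choose the example that corresponds to the largest term of $w_1$. All these examples have the same limits in C(2) and a common constant $c_0$, so the resulting sequence is a model in $\mathcal P_2$. This proves the bound for $R_1$, and the bound for $C_1$ follows likewise.

Allowing the estimator to relabel the regimes does not help. In each example, the loading space of regime 2 is known up to $o(1)$ and is separated from that of regime 1, so accurate estimates can be labelled correctly. ∎

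## References

Barigozzi, M. and Massacci, D. (2025). Modelling large dimensional datasets with Markov switching factor models. *Journal of Econometrics*. arXiv:2210.09828.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 225–247.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Annals of Statistics*. arXiv:2006.02611.

Jana, S., Fan, J. and Kulkarni, S. (2024). A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Jungbacker, B. and Koopman, S. J. (2015). Likelihood-based dynamic factor analysis for measurement and forecasting. *Econometrics Journal* 18, C1–C21.

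Kaddouri, I. and Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Kim, C.-J. (1994). Dynamic linear models with Markov-switching. *Journal of Econometrics* 60, 1–22.

Liu, X. and Chen, R. (2016). Regime-switching factor models for high-dimensional time series. *Statistica Sinica* 26, 1427–1451.

Urga, G. and Wang, F. (2024). Estimation and inference for high dimensional factor model with regime switching. *Journal of Econometrics*. arXiv:2205.12126.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.

Xu, S., Yuan, C. and Guo, J. (2025). Quasi maximum likelihood estimation for large-dimensional matrix factor models. *Journal of Business & Economic Statistics*.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics* 229, 201–217.

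Yuan, C., Xu, S., Kong, X. and Guo, J. (2025). A Markov-switching dynamic matrix factor model for the high-dimensional matrix time series. arXiv:2512.20005.
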